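# The Cost of Overlapping Windows for Temporal Convolutional Networks on Gaussian Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Blocking bounds for Temporal Convolutional Networks (TCNs) keep about one example per context length, even when the raw series is white noise. We show that this loss is real for ReLU networks with two convolutions of kernel size $p$.

With Gaussian white-noise inputs and independent unit response noise, every algorithm needs $\Omega(p^2/\log^2p)$ consecutive windows to learn the input-to-response map of such a network, of norm at most one, to a small constant error. With independent windows, $O(p\log p)$ suffice.

We also find the order of the expected uniform generalization gap for one-step forecasting under absolute error. For every fixed depth $D\ge2$, unrestricted width and $\ell_{2,1}$ norm product $R$, the gap on $m$ consecutive windows is $\Theta(Rp^{D/2}\sqrt{\log p/m})$. This holds for Gaussian AR(1) series with mixing delay at most $p$, with first-layer filters measured by their output standard deviation, once $m/(p\log p)$ and $Rp^{(D-1)/2}$ exceed depth-dependent constants. The upper bound removes a factor $\sqrt p$ from the existing norm-based estimate, using a sequential transport coupling.

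## 1 Introduction

Temporal networks are usually trained on all sliding windows of one long sequence. Gahtan and Bronstein [1] analyze this practice by extracting $B\approx m/d$ nearly independent *anchors* from the $m$ windows. Their complexity term has order

$$R\,B_x\sqrt{D\log(2p)/B},\tag{1}$$

where $D$ is the depth, $p$ the kernel size, $R$ the product of layer norms and $B_x$ the input radius. They observe that the context length $q$ enters twice: the delay $d$ must exceed $q$, and $B_x$ grows like $\sqrt q$. They then treat $q$ as a constant. Two gaps appear when the kernels are long.

**Gap 1: Is the anchor count too pessimistic?** For white noise, the autocorrelation-based effective sample size is $m$, while the anchor count is about $m/q$. Linear filters favor the first number, since they can be learned from a trajectory of nearly linear length [8, 9]. One might hope that the same holds for TCNs.

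**Gap 2: Must the context length be paid for twice?** Even if the anchor count is right, the input radius may overstate what a convolutional network can extract from a random window.

Our lower bounds use one mechanism. A ReLU turns the energy in any frequency band into a slowly varying signal, and a second convolution can isolate that signal. Two layers therefore provide order $p$ distinct features, each of which changes only about once per window.

The contributions are as follows.

1. **A lower bound for all algorithms.** Learning the input-to-response map of a two-layer, one-channel TCN driven by Gaussian white noise takes $p^2$ consecutive windows, up to logarithms. Order $p\log p$ independent windows suffice (Theorem 4.2).
2. **An overfitting example for forecasting.** On Gaussian white noise with a bounded loss and $p\ll m\ll p^2$, a two-layer network of norm at most one can have training risk near the Bayes risk and population risk near the maximum (Theorem 4.3).
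3. **Matching rates at every fixed depth $D\ge2$.** For Gaussian AR(1) series in the regime stated in the abstract, we determine the uniform gap up to constants, including its logarithm. The anchor count cannot be improved, and the input radius is not needed (Theorem 4.6 and Corollary 4.7).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 compares them with (1). Complete proofs are in the appendix.

## 2 Related Work

**Learning from dependent data.** Blocking bounds for $\beta$-mixing sequences go back to Yu [2] and to Mohri and Rostamizadeh [3]. The closest work is [1], which applies them to TCNs and proves no lower bound. Nagaraj et al. [4] give mixing-time lower bounds for regression on slowly mixing Markov chains. Ziemann and Tu [5] recover i.i.d. rates in realizable problems after a burn-in. In Theorem 4.2 the raw inputs and the noise are both i.i.d., and overlap alone forces a nearly quadratic burn-in.

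**Norm-based bounds for convolutions.** We use the peeling method of Golowich, Rakhlin and Shamir [6]. Its convolutional extension by Galanti et al. [7], which covers arbitrary inputs, gives order $Rp^{D/2}\sqrt{D\log p/B}$ on $B$ independent white-noise windows. Lemma 4.5 saves a factor $\sqrt p$ for the $\ell_{2,1}$ class on these inputs.

**Random convolutions.** Quadratic functionals of a single random convolution concentrate at nearly linear sample size [8]. This underlies single-trajectory guarantees for linear systems [9]. For the absolute value of a single convolution, Dirksen, Jung and Rauhut [10] need a length quadratic in the sparsity, which they expect to be an artifact of their proof. We show that a quadratic requirement is real when a second convolution follows the nonlinearity. In system identification, this cascade is called a Wiener–Hammerstein model.

**Proof techniques.** The lower bounds use Fano's inequality [11] and Ingster's second-moment method for mixtures [12]. The coupling rests on Talagrand's transport inequality [13]. Controlling selection bias by information is due to Russo and Zou [14], and Asadi, Abbe and Verdú [15] gave a multiscale version. Our addition is to alternate between revealing the selected filter and revealing the data, in decreasing order of weight.

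## 3 Preliminaries

Throughout, $D,p\ge2$, logarithms are natural, and $c,C$ are positive universal constants that may change from line to line.

**The series.** Let $(\xi_t)$ be i.i.d. $N(0,1)$, and let
$$z_t=\rho z_{t-1}+\sqrt{1-\rho^2}\,\xi_t,\qquad 0\le\rho<1,$$
be stationary. Up to scale, this is the synthetic model of [1]. Its autocorrelation time is $\tau=(1+\rho)/(1-\rho)$. *White noise* means $\rho=0$.

**Model class.** Write $(w*z)_t=\sum_{i=0}^{p-1}w_iz_{t-i}$ and $\sigma(a)=\max(a,0)$. A TCN, without biases or dilation, computes
$$a^{(1)}_j=W^{(1)}_j*z,\qquad a^{(l)}_j=\sum_iW^{(l)}_{j,i}*\sigma(a^{(l-1)}_i).$$
The last layer has one channel. Its value at time $t$ is $f(x_t)$, where $x_t=(z_{t-q+1},\dots,z_t)$ and $q=D(p-1)+1$.

Layer $l\ge2$ has norm $\|W^{(l)}\|_{2,1}=\sum_j(\sum_i\|W^{(l)}_{j,i}\|_2^2)^{1/2}$. The first layer has norm $\sum_j\|W^{(1)}_j\|_\rho$, where $\|w\|_\rho^2=\operatorname{Var}(w*z)_t$. For white noise this is the norm of [1]. In general, $\|w\|_\rho$ is within a factor $\sqrt\tau$ of $\|w\|_2$.

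The class $\mathcal F_{D,p,R}$ contains all networks, of any widths, whose layer norms have product at most $R$. We set
$$A=Rp^{(D-1)/2}.$$

**Risks.** In forecasting, the target is $y_t=z_{t+1}$. Losses satisfy
$$|\ell(a,y)-\ell(a',y')|\le|a-a'|+|y-y'|.$$
Let $\mathcal L(f)=\mathbb E\,\ell(f(x_t),y_t)$, and let $\widehat{\mathcal L}_m(f)$ be the average loss over $t=1,\dots,m$. The uniform gap is
$$\Delta_m=\mathbb E\sup_{f\in\mathcal F_{D,p,R}}|\widehat{\mathcal L}_m(f)-\mathcal L(f)|.$$
We write $\Delta^{\rm ind}_m$ for the same quantity with $m$ independent examples.

**Delay.** For $m\ge2$, the *mixing delay* $K$ is the least positive integer with $\rho^K\le1/m$. It satisfies $\tau/4\le K\le1+\frac\tau2\log m$. As in the remark on windowed examples in [1], anchors are spaced by $d=q+K$.

**Standard tools.** Let $P$ be a standard Gaussian law.

- **(T)** Every law $Q$ has a coupling $(g,\tilde g)$ with $P$ such that $\mathbb E\|g-\tilde g\|^2\le2\,\mathrm{KL}(Q\|P)$ [13].
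- **(G)** If $F$ is $\kappa$-Lipschitz, then under $P$ we have $\operatorname{Var}F\le\kappa^2$ and $\|F-\mathbb EF\|_{L^r}\le C\kappa\sqrt r$. Also, $|\mathbb E_QF-\mathbb E_PF|\le\kappa\sqrt{2\,\mathrm{KL}(Q\|P)}$.
- **(C)** Let $\epsilon_b$ be independent random signs, $\Psi$ convex and nondecreasing, and $\phi_b$ 1-Lipschitz with $\phi_b(0)=0$. Then $\mathbb E\Psi(\sup_h\sum_b\epsilon_b\phi_b(h_b))\le\mathbb E\Psi(\sup_h\sum_b\epsilon_bh_b)$ [16, proof of Theorem 4.12].
- **(H)** For $X\sim N(0,1)$, the mean of $\sigma(X)$ is $1/\sqrt{2\pi}$. Its degree-two Hermite component is $c_2(X^2-1)$, with $c_2=1/\sqrt{8\pi}$.

## 4 Generalization under Overlapping Windows

### 4.1 Band filters

Let $m\ge p$, and let $G\ge1$ and $H\ge2$ be integers with $GH\le p/4$. Put $T=2m$, $k=\lceil m/p\rceil$ and $\theta_j=2\pi j/T$. The *bands*
$$\pm\{(i-1)k+1,\dots,ik\}\subset\mathbb Z_T,\qquad 1\le i\le GH,$$
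are disjoint, because $GHk\le m/2$. Arrange them in $G$ groups of $H$.

An index $\alpha\in[H]^G$ selects one band from each group. Let $I_\alpha$ be their union, and let $\Pi_\alpha$ project $\mathbb R^{\mathbb Z_T}$ onto these frequencies. Write $\hat v(\theta)=\sum_lv_le^{-il\theta}$.

**Lemma 4.1 (Band filters).** *There are unit vectors $v_\alpha\in\mathbb R^{p-1}$ with the following properties, where $\mathcal E_\alpha(I)=T^{-1}\sum_{j\in I}|\hat v_\alpha(\theta_j)|^2$.*

*(a) $|\hat v_\alpha|^2\le T/(2kG)\le p/G$ everywhere.*

*(b) $\mathcal E_\alpha(I_\alpha)\ge1/10$.*

*(c) Suppose $m\ge p\log H$. Put $\eta=\frac12\sqrt{p\log H/m}$, $P=N(0,I)$ and $Q_\alpha=N(0,I+\eta\Pi_\alpha)$. If $\xi\sim Q_\alpha$, then*
$$1+\eta/10\le\operatorname{Var}(v_\alpha*\xi)_t\le1+\eta,\qquad 1\le\operatorname{Var}\xi_t\le1+\eta/H.$$
*Moreover, any $\kappa$-Lipschitz functions $F_\alpha$ satisfy*
$$\mathbb E_P\max_\alpha F_\alpha\ge\min_\alpha\mathbb E_{Q_\alpha}F_\alpha-\kappa\sqrt{2G}.$$

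**Proof sketch (full proof in Appendix A.1).** Smooth the indicator of $I_\alpha$ with a Fejér kernel and take a spectral square root. For (c), the mixture of the $Q_\alpha$ has divergence at most $G$ from $P$.

### 4.2 A nearly quadratic lower bound for every learner

In this subsection only, the target is a separate response
$$y_t=f^*(x_t)+s\,\xi'_t.$$
Here $0<s\le1$, and the $\xi'_t$ are i.i.d. $N(0,1)$, independent of the inputs. A learner sees $(x_t,y_t)_{t\le m}$ and returns any function $\hat f$ of an input window. Its error is $\|\hat f-f^*\|_{L^1}$, measured on a fresh window.

**Theorem 4.2 (Consecutive versus independent windows).** *Let the inputs be white noise.*

*(i) Suppose $2p\le m\le cp^2/\log^2(p/s)$. For every learner using $m$ consecutive windows, some one-channel network $f^*\in\mathcal F_{2,p,1}$ with $\operatorname{Var}f^*(x_t)\le C$ has*
$$\mathbb E\|\hat f-f^*\|_{L^1}\ge c.$$
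*This holds even if the second filter is known.*

*(ii) Let $0<\delta<1$ and $f^*\in\mathcal F_{2,p,1}$. Let $\hat f$ minimize the empirical absolute error over this class to within $1/m$. Then $\mathbb E\|\hat f-f^*\|_{L^1}\le\delta$ given either $m\ge C\delta^{-4}p\log p$ independent windows or $m\ge C\delta^{-4}p^2\log p$ consecutive windows.*

**Proof sketch (full proof in Appendix A.2).** Take $f_\alpha=u*\sigma(v_\alpha*\xi)$ with a smooth low-pass filter $u$. Identifying $f_\alpha$ to constant error requires order $p$ nats. The responses carry only $O(m\log^2(p/s)/p)$ nats.

### 4.3 Overfitting in one-step forecasting

Return to $y_t=z_{t+1}$, and take $\ell(a,y)=\min(1,|a-y|)$. On white noise, the Bayes risk is $\mathcal L_*=\mathbb E\min(1,|\xi_0|)\approx0.63$.

**Theorem 4.3 (Overfitting with a bounded loss).** *For every $\delta\in(0,1)$ there is $C_\delta$ such that the following holds on white noise whenever $C_\delta p\le m\le p^2/C_\delta$. There is a finite family of two-channel networks $f_\alpha\in\mathcal F_{2,p,1}$ with*
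$$\mathbb E\min_\alpha\widehat{\mathcal L}_m(f_\alpha)\le\mathcal L_*+\delta,\qquad\min_\alpha\mathcal L(f_\alpha)\ge1-\delta.$$

**Proof sketch (full proof in Appendix A.3).** We tune $f_\alpha$ to output almost zero under $Q_\alpha$ and a large constant under $P$. By Lemma 4.1(c), some $f_\alpha$ behaves on the training sequence as it would under $Q_\alpha$.

### 4.4 Removing the input radius

The matching upper bound must handle a first-layer filter chosen after seeing the data. In the next lemma, $g_j$ will be the data at frequency $j$, and $a_j$ the filter's component there.

**Lemma 4.4 (Sequential coupling).** *Let $g_1,\dots,g_n$ be independent standard Gaussian vectors. Let $S,a_1,\dots,a_n$ be measurable functions of them, each taking at most $M$ values. Let $\lambda_j\ge0$ be a function of $(j,a_j)$, with $\sum_j\lambda_j\le1$. List the indices as $j_1,\dots,j_n$ by decreasing $\lambda_j$, breaking ties by index.*

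*On an extended probability space, there are vectors $\tilde g_j$ and a filtration $(\mathcal G_k)_{k=0}^n$ such that:*

*(i) $(S,j_k,a_{j_k})$ is $\mathcal G_{k-1}$-measurable;*

*(ii) $\tilde g_{j_k}$ is $\mathcal G_k$-measurable, and is standard Gaussian given $\mathcal G_{k-1}$;*

*(iii) $\mathbb E\sum_j\lambda_j\|g_j-\tilde g_j\|^2\le4\log(nM)$.*

Describing all the labels can take $n\log M$ nats, yet the cost in (iii) is only logarithmic in $n$.

**Lemma 4.5 (Rademacher bound on Gaussian windows).** *For every $\rho\in[0,1)$ and independent windows $x^1,\dots,x^B$,*
$$\mathbb E\sup_{f\in\mathcal F_{D,p,R}}\Big|\frac1B\sum_b\epsilon_bf(x^b)\Big|\le CA\sqrt{\frac{D+\log p}B}.$$
*Consequently, $\Delta_B^{\rm ind}\le C(A+1)\sqrt{(D+\log p)/B}$.*

**Proof sketch (full proofs in Appendices A.4 and A.5).** Peeling reduces the problem to one filter. Reveal its total energy first, and then its frequencies from strongest to weakest. After the small perturbation given by Lemma 4.4, its outputs at any one position are exactly i.i.d. Gaussian across windows, given that energy.

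### 4.5 Main bound

**Theorem 4.6 (Uniform gap on Gaussian AR(1) series).** *Let $\rho\in[0,1)$ and $m\ge C(d+p\log p)$. For every loss as in Section 3,*
$$\Delta_m\le C(A+1)\sqrt{\frac{d\,(D+\log p)}m}.$$
*For $\ell(a,y)=|a|$ with any $R$, and for $\ell(a,y)=|a-y|$ when $A\ge C\sqrt{d/p}$,*
$$\Delta_m\ge cA\sqrt{\frac{p\log p+\tau}m}.$$

**Proof sketch (full proof in Appendix A.6).** For the upper bound, apply Lemma 4.5 to each of the $d$ anchor subsequences. For the lower bound, follow one band filter by $D-1$ averaging layers.

**Corollary 4.7 (The anchor count is sharp).** *Take the absolute error. Suppose $K\le p$, $A\ge C\sqrt D$ and $m\ge Cp(D+\log p)$. Then*
$$c\,Rp^{D/2}\sqrt{\frac{\log p}m}\le\Delta_m\le CD\,Rp^{D/2}\sqrt{\frac{\log p}m}.$$
*If also $\rho=0$ and $m=Bd$, then $\Delta_m\le\Delta_B^{\rm ind}\le CD\,\Delta_m$.*

At fixed depth, therefore, averaging over all windows of white noise improves on the anchors alone by at most a constant factor.

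## 5 Consequences for the Anchor Bound

**How far (1) can be improved.** The theorem of [1] assumes bounded data and losses, but its experiments evaluate (1) on Gaussian series, with $B_x=\sqrt q$ at unit variance. On white noise, with $B=m/d$ and fixed depth, (1) has order $Rp\sqrt{\log p/m}$.

At depth two, this is exactly the order in Corollary 4.7. At depth $D\ge3$, it is too small by a factor $p^{(D-2)/2}$. The true rate has no factor $B_x$, but it has a gain of $\sqrt p$ for each layer after the first. The layerwise Lipschitz step in [1] omits this gain, and the two effects cancel only at $D=2$.

**Comparisons at matched effective sample size.** In the regime of Corollary 4.7, the order of the gap at fixed $m$ does not depend on $\rho$. Holding $m/\tau$ fixed instead makes it decrease like $\tau^{-1/2}$. A smaller gap under stronger dependence, as reported in [1], can thus arise from the longer sequence alone. This observation concerns the uniform gap under our first-layer normalization. It does not predict the gap of a particular training algorithm.

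## 6 Conclusion

Two convolutions separated by a ReLU can make window overlap as costly as blocking predicts. On Gaussian white noise, the loss of a context length holds up to constants for uniform convergence at fixed depth. It holds up to logarithms for every learner of the two-layer input-to-response map.

**Limitations.** The results concern scalar Gaussian series and undilated networks without biases. In Theorem 4.2, the predictor does not see recent responses at test time, and these could help because the signal varies slowly. Theorems 4.3 and 4.6 concern forecasting, but they constrain uniform convergence rather than all algorithms. A factor $D$ remains in Corollary 4.7. Logarithmic gaps remain in Theorem 4.2, and in Theorem 4.6 when $K>p$.

## Appendix A: Omitted Proofs

Whenever we apply Lemma 4.1, the statistics involved depend on at most $m+q\le T$ consecutive innovations. We regard these as coordinates of a standard Gaussian vector on $\mathbb Z_T$. Convolution with $v$ then has operator norm at most $\sup|\hat v|$.

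### A.1 Proof of Lemma 4.1

Let $\Phi(\theta)=\frac1{p-1}|\sum_{l=0}^{p-2}e^{il\theta}|^2$ be the Fejér kernel. The function
$$\frac1{2kG}\sum_{j\in I_\alpha}\Phi(\theta-\theta_j)$$
is an even, nonnegative trigonometric polynomial of degree at most $p-2$, with mean one. By the Fejér–Riesz theorem, it equals $|\hat v_\alpha(\theta)|^2$ for a real unit vector $v_\alpha\in\mathbb R^{p-1}$.

**(a)** This follows from $\sum_{j\in\mathbb Z_T}\Phi(\theta-\theta_j)=T$ and $k\ge m/p$.

**(b)** We have $\Phi\ge4(p-1)/\pi^2$ on $[-\pi/p,\pi/p]$. Each frequency of $I_\alpha$ is within $\pi/p$ of at least $k$ frequencies of $I_\alpha$, counting itself. Hence
$$\mathcal E_\alpha(I_\alpha)\ge\frac{4k(p-1)}{\pi^2T}\ge\frac{2(p-1)}{\pi^2p}\ge\frac1{10}.$$

**(c)** The two variances are $1+\eta\mathcal E_\alpha(I_\alpha)$ and $1+\eta|I_\alpha|/T$. This gives the stated ranges.

Each band spans $2k$ real dimensions. Under $P$, the likelihood ratios for multiplying the variance of one band by $1+\eta$ are independent across bands. They have mean one and second moment
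$$(1-\eta^2)^{-k}\le e^{2k\eta^2}\le H,$$
since $\eta\le1/2$ and $k\le2m/p$.

Let $\bar Q$ be the uniform mixture of the $Q_\alpha$. Its density is a product, over groups, of averages of $H$ such ratios. Its second moment is therefore at most $2^G$, so $\mathrm{KL}(\bar Q\|P)\le G$. Apply (G) to $\max_\alpha F_\alpha$, and use $\mathbb E_{\bar Q}\max_\alpha F_\alpha\ge\min_\alpha\mathbb E_{Q_\alpha}F_\alpha$. ∎

### A.2 Proof of Theorem 4.2

**Step 1: The networks.** The hypothesis of (i) gives $\log^2(p/s)\le cp/2$. For small $c$, this forces $p$ to be large. Apply Lemma 4.1 with $H=40$ and $G=\lfloor p/160\rfloor$, so that $|\hat v_\alpha|^2\le320$.

Put $r=\lceil\log(p/s)\rceil$, $n_0=\lceil p/2\rceil$ and $n_1=\lfloor p/(2r)\rfloor\ge p/(4r)$. With $\mathbf 1_n$ the all-ones filter of length $n$, define
$$u=n_0^{-1/2}\mathbf 1_{n_0}*(n_1^{-1}\mathbf 1_{n_1})^{*r},\qquad f_\alpha=u*\sigma(v_\alpha*\xi).$$
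The filter $u$ has length at most $p$, with $\|u\|_2\le1$ and $\sum_iu_i\ge\sqrt{p/2}$. Thus $f_\alpha\in\mathcal F_{2,p,1}$. Each $f_\alpha(x_t)$ is $\sqrt{320}$-Lipschitz in $\xi$, and its mean does not depend on $\alpha$.

The transform of $n_1^{-1}\mathbf 1_{n_1}$ has modulus at most $\min\{1,\pi/(n_1|\theta|)\}$ on $[-\pi,\pi]$. Therefore
$$|\hat u|^2\le p\ \text{ everywhere},\qquad|\hat u(\theta)|^2\le s^2/p\ \text{ for }e\pi/n_1\le|\theta|\le\pi.\tag{2}$$

**Step 2: Separation.** By (H), the degree-two component of $f_\alpha(x)$ is $c_2(x^\top M_\alpha x-\operatorname{tr}M_\alpha)$. Here $M_\alpha=\sum_iu_iv_{\alpha,i}v_{\alpha,i}^\top$, and $v_{\alpha,i}\in\mathbb R^q$ is the filter placed at lag $i$.

The entries on the $l$th diagonal of $M_\alpha$ sum to $(\sum_iu_i)\varrho_\alpha(l)$, where $\varrho_\alpha$ is the autocorrelation sequence of $v_\alpha$. Each diagonal has fewer than $2p$ entries. By Cauchy–Schwarz,
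$$\|f_\alpha-f_{\alpha'}\|_{L^2}^2\ge2c_2^2\|M_\alpha-M_{\alpha'}\|_F^2\ge\tfrac12c_2^2\|\varrho_\alpha-\varrho_{\alpha'}\|_2^2.$$
Parseval's identity on $\mathbb Z_T$ and Cauchy–Schwarz give
$$\|\varrho_\alpha-\varrho_{\alpha'}\|_2\ge|\mathcal E_\alpha(I_\alpha)-\mathcal E_{\alpha'}(I_\alpha)|.$$
By (G), $\|f_\alpha-f_{\alpha'}\|_{L^4}\le C$. Hölder's inequality gives $\|Y\|_{L^1}\ge\|Y\|_{L^2}^3/\|Y\|_{L^4}^2$. With Lemma 4.1(b), we obtain a universal $c_1>0$ such that
$$\mathcal E_{\alpha'}(I_\alpha)\le1/20\quad\Longrightarrow\quad\|f_\alpha-f_{\alpha'}\|_{L^1}\ge c_1.$$

Fix $\alpha'$ and draw $\alpha$ uniformly. By Lemma 4.1(a), $\mathcal E_{\alpha'}(I_\alpha)$ is a sum of $G$ independent terms in $[0,1/G]$. Its mean is at most $1/40$. By Hoeffding's inequality, it exceeds $1/20$ with probability at most $e^{-G/800}$. So any open $L^1$ ball of radius $c_1/2$ contains $f_\alpha$ for at most this fraction of indices.

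**Step 3: Information.** Keep $\alpha$ uniform. Give the learner the whole cyclic vector $\xi$ and all $T$ cyclic responses
$$Y=u*\sigma(v_\alpha*\xi)+s\xi'.$$
These contain the actual sample.

By (G), $\sigma(v_\alpha*\xi)$ has covariance at most $320I$ for each $\alpha$. Its mean does not depend on $\alpha$, so the same bound holds for random $\alpha$. Gaussians maximize the differential entropy $h$ at a given covariance. Hence
$$I(\alpha;\xi,Y)=I(\alpha;Y\mid\xi)\le h(Y)-h(s\xi')\le\frac12\sum_{j\in\mathbb Z_T}\log\Big(1+\frac{320|\hat u(\theta_j)|^2}{s^2}\Big).$$
By (2), this is at most
$$\frac12\Big(1+\frac{eT}{n_1}\Big)\log\Big(1+\frac{320p}{s^2}\Big)+\frac{160T}p\le\frac{Cm\log^2(p/s)}p.$$

**Step 4: Fano's inequality.** Its distance-based form [11], together with Step 2, gives
$$\mathbb P\big(\|\hat f-f_\alpha\|_{L^1}<c_1/2\big)\le\frac{I(\alpha;\xi,Y)+\log2}{G/800}.$$
The right side is at most $1/2$ when the constant in the hypothesis is small. So some $\alpha$ has expected error at least $c_1/4$, which proves (i).

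**Step 5: Part (ii).** We use Lemma 4.5, whose proof does not depend on this theorem. Apply symmetrization and (C) to the functions $|f(x)-y|-|y|$. On $B$ independent examples, their expected uniform deviation is at most $C\sqrt{p\log p/B}$.

Consecutive examples split into $q$ i.i.d. subsequences, each of length at least $m/(2q)$. The expected excess absolute risk of $\hat f$ is therefore at most $C\sqrt{p\log p/m}$ for independent windows, and at most $C\sqrt{p^2\log p/m}$ for consecutive windows.

The excess risk of $f$ is $\mathbb E\psi(f(x)-f^*(x))$, where $\psi(a)=\mathbb E|a-s\xi'_0|-\mathbb E|s\xi'_0|$. This function is even and convex. For $a\ge0$, we have $\psi'(a)=\mathbb P(|s\xi'_0|\le a)\ge c\min(a,1)$, so $\psi(\delta)\ge c\delta^2$. By Jensen's inequality, $\psi(\mathbb E\|\hat f-f^*\|_{L^1})$ is at most the expected excess risk. The claim follows. ∎

### A.3 Proof of Theorem 4.3

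Choose $a\ge1$ with $\mathbb E\,\ell(a,\xi_0)\ge1-\delta/2$. Let $H\ge40$ be fixed below. Take $C_\delta$ large enough that $p\ge4H$ and $m\ge p\log H$. Apply Lemma 4.1 with $G=\lfloor p/(4H)\rfloor$, so that $|\hat v_\alpha|^2\le8H$.

Let $\gamma_\alpha$ be the standard deviation of $(v_\alpha*\xi)_t$ divided by that of $\xi_t$, both under $Q_\alpha$. Then
$$\frac{1+\eta/10}{1+\eta/40}\le\gamma_\alpha^2\le\frac32,$$
which gives $\gamma_\alpha-1\ge\eta/40$. Define
$$f_\alpha(x_t)=\frac{a\sqrt{2\pi}}{(\gamma_\alpha-1)p}\sum_{i=0}^{p-1}\Big[\gamma_\alpha\sigma(\xi_{t-i})-\sigma\big((v_\alpha*\xi)_{t-i}\big)\Big].$$
Its mean is $a$ under $P$ and zero under $Q_\alpha$. Put
$$\nu=\frac{a\sqrt H}{\eta\sqrt p}=\frac{2a\sqrt{Hm}}{p\sqrt{\log H}}.$$

The norm product of $f_\alpha$ is at most $C\nu$. Each $f_\alpha(x_t)$ is $C\nu$-Lipschitz in $\xi$, so its standard deviation is at most $C\nu$ under both laws. Under $Q_\alpha$, the target has standard deviation between $1$ and $1+1/H$. Consequently,
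$$\mathcal L(f_\alpha)\ge1-\delta/2-C\nu,\qquad\mathbb E_{Q_\alpha}\widehat{\mathcal L}_m(f_\alpha)\le\mathcal L_*+C\nu+1/H.$$

The vector $(f_\alpha(x_t))_{t\le m}$ is $C\nu\sqrt p$-Lipschitz in $\xi$, and $\nu\sqrt p\ge1$. So $\widehat{\mathcal L}_m(f_\alpha)$ is $\kappa$-Lipschitz with $\kappa=C\nu\sqrt{p/m}$. This gives $\kappa\sqrt{2G}\le Ca/\sqrt{\log H}$. Lemma 4.1(c), with $F_\alpha=-\widehat{\mathcal L}_m(f_\alpha)$, yields
$$\mathbb E_P\min_\alpha\widehat{\mathcal L}_m(f_\alpha)\le\mathcal L_*+C\nu+\frac1H+\frac{Ca}{\sqrt{\log H}}.$$
Choose $H$ so that the last two terms sum to at most $\delta/2$. Then enlarge $C_\delta$ so that $m\le p^2/C_\delta$ forces $C\nu\le\delta/2$. This also makes the norm product at most one. ∎

### A.4 Proof of Lemma 4.4

Put $\omega_k=(S,j_k,a_{j_k})$ and $h_k=g_{j_k}$. Reveal $\omega_1,h_1,\omega_2,h_2,\dots$ in this order. Define two quantities, both evaluated at the realized values:

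- $\pi_k$ is the conditional probability of $\omega_k$ given $(\omega_{<k},h_{<k})$;
- $L_k$ is the conditional density of $h_k$ given $(\omega_{\le k},h_{<k})$, relative to the standard Gaussian law.

**Step 1: A pathwise inequality.** By the chain rule, $\prod_{i\le k}\pi_iL_i$ is the density of $(\omega_{\le k},h_{\le k})$ relative to counting measure times Gaussian measure.

A fixed value of $\omega_{\le k}$ specifies $k$ distinct indices, and the vectors with those fixed indices are independent standard Gaussians. So the same density equals the conditional probability of that value of $\omega_{\le k}$ given those $k$ vectors. It is therefore at most one. Almost surely,
$$\sum_{i\le k}\log(\pi_iL_i)\le0\qquad\text{for every }k.$$
The weights $\lambda_{j_k}$ are nonnegative and nonincreasing. Summation by parts gives
$$\sum_k\lambda_{j_k}\log L_k\le\sum_k\lambda_{j_k}\log\frac1{\pi_k}\le\max_k\log\frac1{\pi_k}.$$

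**Step 2: Expectations.** Each $\omega_k$ takes at most $nM^2$ values, so $\mathbb E(1/\pi_k)\le nM^2$. By Jensen's inequality, the maximum above has expectation at most $\log(n^2M^2)$.

Let $J_k$ be the divergence of the conditional law of $h_k$ from the Gaussian law. The weight $\lambda_{j_k}$ is determined by $\omega_k$, and the negative part of $\log L_k$ is integrable. Hence
$$\mathbb E\sum_k\lambda_{j_k}J_k=\mathbb E\sum_k\lambda_{j_k}\log L_k\le2\log(nM).$$

**Step 3: Transport.** Given $(\omega_{\le k},h_{<k})$, couple $h_k$ optimally to a standard Gaussian $\tilde g_{j_k}$, using fresh independent randomness. These couplings can be chosen measurably [17, Corollary 5.22].

Let $\mathcal G_k$ be generated by $\omega_{\le k+1}$, $h_{\le k}$ and $\tilde g_{j_1},\dots,\tilde g_{j_k}$, with $\omega_{n+1}$ constant. The fresh randomness does not change the conditional laws above, so (i) and (ii) hold. By (T), step $k$ has conditional cost at most $2J_k$. This gives (iii). ∎

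### A.5 Proof of Lemma 4.5

We first prove a bound for one cyclic filter. Let $n\ge2$, let $\zeta^1,\dots,\zeta^B$ be independent standard Gaussian vectors on $\mathbb Z_n$, and fix the signs $\epsilon_b$. Put $X_{b,t}(u)=(u*\zeta^b)_t$ and
$$V(u)=\Bigg[\frac1n\sum_{t\in\mathbb Z_n}\bigg(\sum_b\epsilon_b\Big[\sigma(X_{b,t}(u))-\frac{\|u\|_2}{\sqrt{2\pi}}\Big]\bigg)^2\Bigg]^{1/2}.$$
We claim that
$$\mathbb E\sup_{\|u\|_2\le1}V(u)\le C\sqrt{B\log n}.\tag{3}$$

**Step 1: Discretization.** Let $\mathcal U$ consist of the vectors in the unit ball whose coordinates in the real orthonormal Fourier basis lie in $n^{-3}\mathbb Z$. Rounding toward zero moves any $u$ in the ball into $\mathcal U$, by a distance at most $\delta=n^{-5/2}$.

Fix $t$. After symmetrization, the inner sum in $V$ is conditionally sub-Gaussian for the metric $(\sum_b\|\zeta^b\|_2^2)^{1/2}\|u-u'\|_2$. By Dudley's bound [18, Corollary 2.2.8], its expected largest increment over $\|u-u'\|_2\le\delta$ is at most
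$$C\sqrt{Bn}\int_0^\delta\sqrt{n\log(3/x)}\,dx\le Cn\delta\sqrt{B\log n}.$$
Summing over the $n$ positions shows that rounding costs at most $C\sqrt{B\log n}$. It remains to bound $\mathbb EV(u^*)$, where $u^*$ maximizes $V$ over $\mathcal U$.

**Step 2: Coupling.** Decompose $\mathbb R^{\mathbb Z_n}$ into its real frequency spaces $E_j$, $0\le j\le n/2$. Each has dimension at most two. Let $u_j^*$ and $g_j^b$ be the components of $u^*$ and $\zeta^b$. Apply Lemma 4.4 with
$$g_j=(g_j^b)_{b\le B},\qquad a_j=u_j^*,\qquad\lambda_j=\|u_j^*\|_2^2,\qquad S=\|u^*\|_2^2.$$
We may take $M=9n^6$.

Put $\tilde X_{b,t}=\sum_j(u_j^**\tilde g_j^b)_t$. Convolution with $u_j^*$ maps $E_j$ to itself with norm at most $\sqrt{n\lambda_j}$, and it annihilates the other frequency spaces. By orthogonality,
$$\mathbb E\frac1n\sum_{b,t}\big(X_{b,t}(u^*)-\tilde X_{b,t}\big)^2\le\mathbb E\sum_j\lambda_j\|g_j-\tilde g_j\|^2\le C\log n.\tag{4}$$

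**Step 3: Exact Gaussianity.** Fix $t$, and let $Y_k=((u^*_{j_k}*\tilde g^b_{j_k})_t)_{b\le B}$. Given $\mathcal G_{k-1}$, this vector has law $N(0,\lambda_{j_k}I_B)$. For $\theta\in\mathbb R^B$, the process
$$\exp\Big(i\Big\langle\theta,\sum_{l\le k}Y_l\Big\rangle+\frac{\|\theta\|_2^2}2\sum_{l\le k}\lambda_{j_l}\Big)$$
is therefore a bounded martingale in $k$.

The weights sum to $S$, which is $\mathcal G_0$-measurable. Hence, given $S$, the vector $(\tilde X_{b,t})_b$ has law $N(0,SI_B)$.

Let $\tilde V$ be $V(u^*)$ with $\tilde X$ in place of $X(u^*)$. Computing the variance separately for each $t$ gives $\mathbb E\tilde V^2\le B$. By Cauchy–Schwarz and (4), $\mathbb E|V(u^*)-\tilde V|\le C\sqrt{B\log n}$. This proves (3).

**Step 4: Two layers.** Let $\mathcal H_l$ be the class of single-output depth-$l$ networks with norm product at most one. Write $h^b$ for the output sequence of $h$ on the $b$th independent copy of the series. With random signs, put $Z_l=\sup_{h\in\mathcal H_l}|\sum_b\epsilon_bh_0^b|$.

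By homogeneity, every member of $\mathcal H_l$ is a convex combination of functions $w*\sigma(h)$ with $\|w\|_2\le1$ and $h\in\mathcal H_{l-1}$. Thus
$$Z_l\le\sup_{h\in\mathcal H_{l-1}}\bigg[\sum_{i=0}^{p-1}\Big(\sum_b\epsilon_b\sigma(h^b_{-i})\Big)^2\bigg]^{1/2}.\tag{5}$$

For $l=2$, this involves $2p-1$ consecutive values of each series. Take $n=4p$. The circulant matrix $(\rho^{\operatorname{dist}(t,t')})$ on $\mathbb Z_n$ has eigenvalues
$$\frac{(1-\rho^2)(1-(-1)^j\rho^{n/2})}{|1-\rho e^{2\pi ij/n}|^2}>0.$$
So these values can be realized as consecutive entries of $\chi*\zeta^b$, for a fixed cyclic filter $\chi$. Moreover, $\|w*\chi\|_2=\|w\|_\rho$ for $w\in\mathbb R^p$. Therefore
$$Z_2\le\sqrt n\,\sup_{\|u\|_2\le1}V(u)+\sqrt p\,\Big|\sum_b\epsilon_b\Big|.$$
Each $V(u)$ is $\sqrt B$-Lipschitz in $(\zeta^b)_b$. By (3), (G) and Khintchine's inequality,
$$\|Z_2\|_{L^D}\le C\sqrt{pB(D+\log p)}.$$

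**Step 5: Peeling.** For $l\ge3$, move the supremum in (5) inside the sum over $i$. Minkowski's inequality and stationarity give
$$\|Z_l\|_{L^D}\le\sqrt p\,\Big\|\sup_{h\in\mathcal H_{l-1}}\Big|\sum_b\epsilon_b\sigma(h_0^b)\Big|\Big\|_{L^D}\le2^{1/D}\sqrt p\,\|Z_{l-1}\|_{L^D}.$$
The last step splits the absolute value into its two signs and applies (C) with $\Psi(x)=\max(x,0)^D$. Iterating gives $\mathbb EZ_D\le Cp^{(D-1)/2}\sqrt{B(D+\log p)}$, which is the first claim.

For the second claim, apply symmetrization and (C) to $\ell(f(x),y)-\ell(0,y)$. The remaining term $\ell(0,y)$ has variance at most one, so it contributes at most $B^{-1/2}$. ∎

### A.6 Proof of Theorem 4.6 and Corollary 4.7

**Step 1: Upper bound.** Split $\{1,\dots,m\}$ into residue classes modulo $d$, of sizes $B_i\ge m/(2d)$. For the example at time $t$, restart the series at $t_0=t+1-d$ from a fresh $N(0,1)$ value $z'_{t_0}$, keeping the later innovations. Within each residue class, the restarted examples are i.i.d. with the correct law.

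The restart changes $z_{t'}$ by $\rho^{t'-t_0}(z'_{t_0}-z_{t_0})$, and the window begins at time $t_0+K$. Also,
$$\Big|\sum_iw_i\rho^{p-1-i}\Big|=\big|\operatorname{Cov}\big((w*z)_{t'},z_{t'-p+1}\big)\big|\le\|w\|_\rho.$$
So each relevant first-layer output changes by at most $\|w\|_\rho\,\rho^K|z'_{t_0}-z_{t_0}|$.

Each later layer multiplies the largest change over time, summed over channels, by at most $\sqrt p\,\|W^{(l)}\|_{2,1}$. The loss therefore changes by at most $(A+1)|z'_{t_0}-z_{t_0}|/m$, uniformly over the class. Hence
$$\Delta_m\le\sum_i\frac{B_i}m\Delta^{\rm ind}_{B_i}+\frac{2(A+1)}m.\tag{6}$$
The same inequality holds for any subclass, and the last term is absent when $\rho=0$. Lemma 4.5 now gives the upper bound.

**Step 2: Averaging networks.** Take $\ell(a,y)=|a|$. Follow a filter $w$ with $\|w\|_\rho=1$ by $D-1$ layers with filter $p^{-1/2}\mathbf 1_p$, and scale the output by $R$. All signals after the first ReLU are nonnegative. The signed gap of this network is therefore $AF_w$, where
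$$F_w=\sum_t\mu_t\sigma((w*z)_t)-\frac1{\sqrt{2\pi}}.$$
Here $\mu$ is a probability vector on at most $2m$ consecutive times, with $\|\mu\|_2\le m^{-1/2}$.

**Step 3: The term $\tau$.** Take $w*z=z$. The covariance matrix of the series has operator norm at most $\tau$. So (G) gives $\|F_w\|_{L^4}\le C\sqrt{\tau/m}$. By (H),
$$\mathbb EF_w^2\ge2c_2^2\sum_{t,t'}\mu_t\mu_{t'}\rho^{2|t-t'|}.$$
Since $m\ge\tau$, the support of $\mu$ splits into at most $17m/\tau$ intervals of diameter less than $\tau/8$. Within each interval, $\rho^{2|t-t'|}\ge1/2$. Cauchy–Schwarz then gives $\mathbb EF_w^2\ge c\tau/m$. Hölder's inequality yields
$$\mathbb E|F_w|\ge c\sqrt{\tau/m}.$$

**Step 4: The term $p\log p$.** For $p$ below any fixed constant, Step 3 suffices. Otherwise, apply Lemma 4.1 with $G=1$ and $H=\lfloor p/4\rfloor$.

Since $\xi_t=(z_t-\rho z_{t-1})/\sqrt{1-\rho^2}$, we can write $v_\alpha*\xi=w_\alpha*z$ with $w_\alpha\in\mathbb R^p$ and $\|w_\alpha\|_\rho=1$. Each $F_{w_\alpha}$ is $\sqrt{p/m}$-Lipschitz in $\xi$, and
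$$\mathbb E_{Q_\alpha}F_{w_\alpha}\ge\frac{\sqrt{1+\eta/10}-1}{\sqrt{2\pi}}\ge c\eta.$$
For large $p$, Lemma 4.1(c) gives
$$\mathbb E\max_\alpha F_{w_\alpha}\ge c\eta-\sqrt{2p/m}\ge c\sqrt{p\log p/m}.$$
Steps 3 and 4 prove the lower bound for $\ell=|a|$, using at most $p$ networks.

**Step 5: Absolute error.** The difference $|a-y|-|a|$ is bounded in modulus by $|y|$, and half of it satisfies our Lipschitz condition. By symmetrization and the sub-Gaussian maximal inequality, its expected uniform deviation over these networks, on $B$ independent examples, is at most $C\sqrt{\log p/B}$.

By (6), its deviation on consecutive windows is at most
$$C\sqrt{d\log p/m}+4(A+1)/m.$$
This is at most half the lower bound just proved, provided $A\ge C\sqrt{d/p}$ and $m\ge C$. Theorem 4.6 follows.

**Step 6: The corollary.** If $K\le p$, then $d\le(D+1)p$. Also, $D+\log p\le CD\log p$. Substituting into Theorem 4.6 gives the first claim.

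If $\rho=0$ and $m=Bd$, then (6) gives $\Delta_m\le\Delta_B^{\rm ind}$. Lemma 4.5 and the lower bound give $\Delta_B^{\rm ind}\le CD\,\Delta_m$. ∎
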